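# The face complexity of an active-set method for strongly convex multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how often the active-set method of Fazzio, Prudente, and Schuverdt can abandon a face when it minimizes $m$ objectives over an $n$-dimensional cube. The objectives are $\mu$-strongly convex with $L$-Lipschitz gradients. The threshold of the face test is either at most a constant multiple of $\mu/L$ or decreased by a parameter-free rule. For fixed $m$ and fixed $\mu<1<L$, the worst-case number of face-abandoning iterations is $\Theta(n)$ if $m\le2$ and $\Theta(n^{m-1})$ if $m\ge3$. The upper bound covers the whole run, needs no nondegeneracy, and does not depend on the starting point. Both bounds hold for every monotone rule for exploring a face. On general boxes an additional logarithmic term appears, which cannot be removed when $m\ge2$. When $m$ grows with $n$, exponentially many face-abandoning iterations may be needed even if the objectives are squared Euclidean distances.

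**Key words:** Multiobjective optimization, box constraints, active-set identification, degeneracy, worst-case complexity.

## 1 Introduction

Active-set methods replace a constrained problem by a sequence of unconstrained ones, so it matters how long that sequence can be. We study this question for

$$\min_x F(x)\quad\text{s.t.}\quad x\in\mathcal B:=\{x\in\mathbb R^n:\ell\le x\le u\},\tag{1}$$

where $F=(f_1,\dots,f_m)$, $\ell<u$, and infinite bounds are allowed.

For $m=1$, the approach goes back to Polyak [16] and underlies the solvers of Birgin and Martínez [3] and Hager and Zhang [12]. Friedlander and Martínez [9] and Dostál [7] obtained finite termination on degenerate quadratic problems by making the test for leaving a face sufficiently strict. Degenerate nonlinear problems are treated in [12] under a strong second-order condition.

Quantitative results are more recent. The identification bound of [15] depends on the strict complementarity margin, and nonasymptotic identification for degenerate primal-dual problems is studied in [5]. Closest to our work, Fujishige, Kitahara, and Végh [10] bound the iterations of active-set methods for nonnegative least squares by a polynomial in the dimensions, the norm, and the circuit imbalance of the matrix. In the opposite direction, Disser and Mosis [6] give an exponential lower bound on the cube for polynomial objectives of degree $n$.

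Fazzio, Prudente, and Schuverdt [8] introduced MAMBO, an active-set method for (1) with several objectives. They proved that it abandons faces only finitely often if every Pareto critical point is dual-nondegenerate. Their theorem gives no count. Moreover, for strongly convex objectives its hypothesis forces the entire Pareto set into one face (Remark 1).

We obtain the exact order of the count for strongly convex objectives with Lipschitz gradients. Let $\kappa$ be the condition number in Assumption 2.1. Suppose that the threshold of the face test is at most a constant multiple of $1/\kappa$, or is decreased as in Corollary 4.4. We prove that on a cube, or when no variable has two finite bounds, the number of face-abandoning iterations is

$$O\Big(\kappa\log(2\kappa)\sum_{i=1}^{\max\{1,m-1\}}\binom ni\Big).$$

The hidden constant depends only on the line-search parameters. No accuracy, complementarity margin, gradient size, or starting point enters the bound. Three lower bounds complete the result.

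- The order $n^{\max\{1,m-1\}}$ is attained on the unit cube for every fixed $m$, with Hessians arbitrarily close to the identity.
- On very thin boxes, two such objectives can force $2^{n-1}-1$ face-abandoning iterations.
- With $n=2m-3$, squared Euclidean distances can force $2^{m-3}$ of them on the unit cube.

To our knowledge, these are the first polynomial upper bound and the first lower bounds on the number of faces abandoned by a multiobjective active-set method.

The scalar proximity arguments of [10, 18] show that, after enough geometric progress, some variable stays away from its bound forever. This does not suffice for several objectives. Fixing a nearly active variable at its bound can change the differences between the objectives at first order, while the available common decrease is of second order. A face can therefore block all progress although it is extremely close to the limit point. Our main step is to charge such events to distinct sets of at most $m-1$ coordinates.

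Section 2 collects preliminary facts and Section 3 states the algorithm. Section 4 proves the upper bound and finite identification. Section 5 gives the lower bounds, Section 6 adds linear equality constraints, and Section 7 contains final remarks.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\Delta_m$ for the unit simplex in $\mathbb R^m$, and $P_{\mathcal B}$ for the projection onto $\mathcal B$. Vector inequalities are componentwise. The subvector of $v$ indexed by $I$ is $v_I$. For $\lambda\in\Delta_m$, we put $f_\lambda:=\sum_j\lambda_jf_j$.

## 2 Preliminaries

For $x\in\mathcal B$, let $I(x):=\{i:\ell_i<x_i<u_i\}$ be its set of free coordinates. The face $\mathcal F(x)$ consists of the points of $\mathcal B$ with the same active bounds as $x$. Its closure is

$$\overline{\mathcal F}(x)=\{y\in\mathcal B: y_i=x_i\text{ for all }i\notin I(x)\}.$$

Put $\mathcal D(x,v):=\max_j\nabla f_j(x)^\top v$. For a closed convex set $\Omega\subset\mathcal B$ containing $x$, let $v_\Omega(x)$ and $\theta_\Omega(x)\le0$ be the solution and the value of the projected gradient subproblem [11]

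$$\min_v\ \mathcal D(x,v)+\tfrac12\|v\|^2\quad\text{s.t.}\quad v\in\Omega-x.$$

We write $\theta_{\overline{\mathcal F}}(x)$ when $\Omega=\overline{\mathcal F}(x)$. The point $x$ is *Pareto critical* if $\theta_{\mathcal B}(x)=0$. It is *Pareto optimal* if no $y\in\mathcal B$ satisfies $F(y)\le F(x)$ and $F(y)\ne F(x)$. The optimality conditions of the subproblem give

$$x+v_{\mathcal B}(x)=P_{\mathcal B}\big(x-\nabla f_\lambda(x)\big)\quad\text{for some }\lambda\in\Delta_m;\tag{2}$$

see [8, Proposition 2.3].

**Assumption 2.1.** *There are $0<\mu\le1\le L$ such that each $f_j$ is $\mu$-strongly convex on $\mathcal B$ and $\nabla f_j$ is $L$-Lipschitz on $\mathcal B$. We put $\kappa:=L/\mu$.*

The normalization $\mu\le1\le L$ reflects the unit weight in the subproblem. It can always be arranged by decreasing $\mu$ or increasing $L$. Define

$$\psi_\Omega(x):=\max_{y\in\Omega}\min_j\,[f_j(x)-f_j(y)]\ge0,\qquad \mathcal L(x):=\{y\in\mathcal B:F(y)\le F(x)\}.$$

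Estimates of the following type are standard; see [17].

**Lemma 2.2.** *Suppose that Assumption 2.1 holds and $x\in\Omega$. Then:*

*(a) $\mathcal D(x,v_\Omega(x))\le-\|v_\Omega(x)\|^2$;*

*(b) $\mu\,\psi_\Omega(x)\le|\theta_\Omega(x)|$;*

*(c) $\mathcal L(x)$ has diameter at most $r(x):=\sqrt{8\psi_{\mathcal B}(x)/\mu}$.*

*Proof.* (a) For $v=v_\Omega(x)$, the function $t\mapsto t\mathcal D(x,v)+t^2\|v\|^2/2$ attains its minimum over $[0,1]$ at $t=1$. Its derivative there is nonpositive.

(b) For $y\in\Omega$, the direction $\mu(y-x)$ is feasible. Hence

$$\theta_\Omega(x)\le\mu\max_j\Big[\nabla f_j(x)^\top(y-x)+\tfrac\mu2\|y-x\|^2\Big]\le\mu\max_j\,[f_j(y)-f_j(x)].$$

(c) If $y,y'\in\mathcal L(x)$, then $f_j((y+y')/2)\le f_j(x)-\mu\|y-y'\|^2/8$ for every $j$. □

**Remark 1.** Under Assumption 2.1, the Pareto critical points are the minimizers $x(\lambda)$ of $f_\lambda$ over $\mathcal B$, and $x(\cdot)$ is continuous on $\Delta_m$. The hypothesis of [8, Theorem 5.2], read for every multiplier as in its proof, says that $\partial_if_\lambda(x(\lambda))\ne0$ at every active coordinate. The active set of $x(\lambda)$ is then locally constant, and hence constant on $\Delta_m$. Thus that hypothesis fails whenever the Pareto set meets two faces.

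## 3 The active-set algorithm

We state the method of [8] with the face-exploring step left unspecified.

---

**Algorithm 1**

Let $x^0\in\mathcal B$, $c_1\in(0,\frac12)$, and $0<\underline\omega<\bar\omega<1$ be given. Set $k\leftarrow0$.

**Step 1.** *Stopping test.* If $\theta_{\mathcal B}(x^k)=0$, then stop.

**Step 2.** *Face test.* Choose $\nu_k\in(0,1)$. If $|\theta_{\overline{\mathcal F}}(x^k)|\le\nu_k|\theta_{\mathcal B}(x^k)|$, go to Step 3. Otherwise, go to Step 4.

**Step 3.** *Face-abandoning iteration.* Let $v=v_{\mathcal B}(x^k)$ and $\alpha=1$. Until

$$f_j(x^k+\alpha v)\le f_j(x^k)+c_1\alpha\mathcal D(x^k,v)\quad\text{for all }j,\tag{3}$$

replace $\alpha$ by a number in $[\underline\omega\alpha,\bar\omega\alpha]$. Set $x^{k+1}=x^k+\alpha v$ and go to Step 5.

**Step 4.** *Face-exploring iteration.* Choose $x^{k+1}\in\overline{\mathcal F}(x^k)$ with $F(x^{k+1})\le F(x^k)$.

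**Step 5.** Set $k\leftarrow k+1$ and go to Step 1.

---

We add two comments.

1. *Relation with MAMBO.* MAMBO uses a constant threshold $\nu_k=\nu$ and implements Step 4 by a line search with extrapolation. Under Assumption 2.1, it either stops at a Pareto optimal point or converges to one [8, Theorem 4.6].

2. *Counting face changes.* Let $\mathbb K$ be the set of face-abandoning iterations. If Step 4 changes the face, it reduces the number of free coordinates. The face therefore changes at most $|\mathbb K|+n(|\mathbb K|+1)$ times.

## 4 Complexity analysis and finite identification

Let $W:=\min_i(u_i-\ell_i)$ and $D:=\operatorname{diam}\mathcal B$, either of which may be infinite. Define

$$\gamma:=\frac{c_1\underline\omega}{\kappa},\qquad \Phi(n,d):=\sum_{i=1}^{\max\{1,d\}}\binom ni,\qquad \Lambda:=\log\max\Big\{1,\frac{\min\{D,|\theta_{\mathcal B}(x^0)|^{1/2}\}}{W}\Big\}.$$

On a cube, $\Lambda\le\frac12\log n$. If no variable has two finite bounds, then $\Lambda=0$.

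We first quantify the progress of a face-abandoning iteration.

**Lemma 4.1.** *Suppose that Assumption 2.1 holds. Then $\psi_{\mathcal B}(x^k)$ is nonincreasing and, for $k\in\mathbb K$:*

*(a) $f_j(x^{k+1})\le f_j(x^k)-(\gamma/\mu)|\theta_{\mathcal B}(x^k)|$ for all $j$;*

*(b) $\psi_{\mathcal B}(x^{k+1})\le(1-\gamma)\psi_{\mathcal B}(x^k)$;*

*(c) $\psi_{\mathcal B}(x^{k+1})\le\kappa D^2$.*

*Proof.* Monotonicity follows from $F(x^{k+1})\le F(x^k)$. Write $x=x^k$, $v=v_{\mathcal B}(x)$, and $\theta=\theta_{\mathcal B}(x)$. For $\alpha\in[0,1]$,

$$f_j(x+\alpha v)\le f_j(x)+\alpha\mathcal D(x,v)+\tfrac L2\alpha^2\|v\|^2.\tag{4}$$

By Lemma 2.2(a), condition (3) holds whenever $\alpha\le1/L$. The accepted step is therefore at least $\underline\omega/L$. Since $\mathcal D(x,v)\le\theta$, (a) follows. Part (a) and Lemma 2.2(b) give (b).

If $|\theta|\le LD^2$, then (c) follows from Lemma 2.2(b). Otherwise, (4) shows that $\alpha=1$ is accepted. For $y\in\mathcal B$, choose $j$ attaining $\mathcal D(x,y-x)$. Convexity and the optimality of $v$ give

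$$f_j(y)\ge f_j(x)+\mathcal D(x,v)-D^2/2.$$

Together with (4), this yields $f_j(x+v)-f_j(y)\le(L+1)D^2/2\le\kappa D^2$. □

The next lemma is the combinatorial core of the analysis. It bounds the length of a sequence of vectors in a low-dimensional affine space, each of which is small on its own index set and large on all later ones. The determinant weights in part (a) are those of volume sampling [4].

**Lemma 4.2.** *Let $g^1,\dots,g^N$ lie in an affine subspace of $\mathbb R^n$ of dimension at most $d$. Let $I_1,\dots,I_N\subset\{1,\dots,n\}$, $\varepsilon_1\ge\dots\ge\varepsilon_N>0$, and $\xi_{st}\in(0,\frac18]$ satisfy*

$$\|g^t_{I_t}\|\le\varepsilon_t\quad\text{for all }t,\qquad \|g^s_{I_t}\|\ge(\xi_{st}^{-1}-1)\,\varepsilon_s\quad\text{for all }s<t.\tag{5}$$

*(a) If $\sum_{s<t}\xi_{st}^2\le1/64$ for every $t$, then $N\le1+\Phi(n,d)$.*

*(b) If $d\le1$, then $N\le1+2n$.*

*Proof.* Let $V$ be the linear space parallel to the affine subspace. For $s<t$, the vector $v^{st}:=g^s-g^t\in V$ satisfies

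$$\|v^{st}_{I_s\cap I_t}\|\le2\varepsilon_s,\qquad \|v^{st}_{I_t}\|\ge(\xi_{st}^{-1}-2)\,\varepsilon_s\ge\frac{3\varepsilon_s}{4\xi_{st}}\ge6\varepsilon_s.\tag{6}$$

(a) Fix $t\ge2$. By (6), the space $\{v_{I_t}:v\in V\}$ has dimension $p$ with $1\le p\le d$. Let the columns of $U$ be an orthonormal basis of it, and let $U_J$ consist of the rows of $U$ indexed by $J$. Give each $p$-element set $S\subset I_t$ the weight $\det(U_S)^2$.

By the Cauchy–Binet formula, the $p$-element subsets of $J\subset I_t$ have total weight $\det(U_J^\top U_J)$. For $J=I_t$, this equals $1$. The eigenvalues of $U_J^\top U_J$ lie in $[0,1]$, so its determinant is at most its smallest eigenvalue. For $J=I_s\cap I_t$ with $s<t$, we obtain

$$\det(U_J^\top U_J)\le\frac{\|v^{st}_J\|^2}{\|v^{st}_{I_t}\|^2}\le\frac{64}{9}\,\xi_{st}^2.$$

The sum of these bounds over $s<t$ is less than $1$. Hence there is a set $S_t\subset I_t$ with $1\le|S_t|\le d$ that is contained in no earlier $I_s$. The sets $S_2,\dots,S_N$ are distinct, which proves (a).

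(b) Write $g^t=g+\tau_th$ and put $H_t:=\|h_{I_t}\|$. By (6),

$$|\tau_s-\tau_t|\,H_t\ge6\varepsilon_s\quad\text{for }s<t.\tag{7}$$

In particular, $H_t>0$ for $t\ge2$. For such $t$, let

$$J_t:=\{i\in I_t: h_i\ne0,\ |g^t_i|\le2\varepsilon_t|h_i|/H_t\}.$$

Since $\|g^t_{I_t}\|\le\varepsilon_t$, the indices in $I_t\setminus J_t$ contribute at most $H_t^2/4$ to $H_t^2$. Thus $\sum_{i\in J_t}h_i^2/H_t^2\ge3/4$.

If $i\in J_s\cap J_t$ and $2\le s<t$, then $|\tau_s-\tau_t|\le2\varepsilon_s/H_s+2\varepsilon_t/H_t$. With (7), this gives $H_t\ge2H_s$. Therefore $\sum_{t:\,i\in J_t}h_i^2/H_t^2\le4/3$ for every $i$. Summing over $i$ yields $3(N-1)/4\le4n/3$, which proves (b). □

We now state the main result. It holds for arbitrary thresholds and counts the iterations in

$$\mathbb K_0:=\big\{k\in\mathbb K:\ |\theta_{\overline{\mathcal F}}(x^k)|\le\tfrac\gamma2|\theta_{\mathcal B}(x^k)|\big\}.$$

**Theorem 4.3.** *Suppose that Assumption 2.1 holds. There is an absolute constant $C$ such that every run of Algorithm 1 satisfies*

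$$|\mathbb K_0|\le\frac C\gamma\Big(\Phi(n,m-1)\log\frac1\gamma+\Lambda\Big).\tag{8}$$

*Proof.* Put $d=m-1$ and $\sigma:=\gamma/(16\kappa)$. Let $k_1<\dots<k_T$ be elements of $\mathbb K_0$, and put $r_t:=r(x^{k_t})$. By Lemma 4.1,

$$r_t>0,\qquad r_{t+1}^2\le(1-\gamma)r_t^2.\tag{9}$$

Thus an interval $[a,Ra]$ with $a>0$ and $R\ge1$ contains at most $1+2\gamma^{-1}\log R$ of the numbers $r_t$. The sets $\mathcal L(x^k)$ are nested, nonempty, and compact. Fix a point $x^*$ in their intersection.

*A multiplier for each abandoned face.* Let $y^t$ attain $\psi_\Omega(x^{k_t})$ for $\Omega=\overline{\mathcal F}(x^{k_t})$, and put $I_t:=I(y^t)$. Then $y^t\in\mathcal L(x^{k_t})$, so $\|y^t-x^*\|\le r_t$.

The optimality conditions of this minimax problem give $\lambda^t\in\Delta_m$, supported on the objectives that attain the inner minimum, such that $y^t$ minimizes $f_{\lambda^t}$ over $\Omega$. Consequently, $w^t:=\nabla f_{\lambda^t}(y^t)$ vanishes on $I_t$. Moreover, by Lemma 2.2(b) and the definition of $\mathbb K_0$,

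$$f_{\lambda^t}(y^t)=f_{\lambda^t}(x^{k_t})-\psi_\Omega(x^{k_t})\ge f_{\lambda^t}(x^{k_t})-\frac{\gamma}{2\mu}|\theta_{\mathcal B}(x^{k_t})|.$$

For $s<t$, we have $F(y^t)\le F(x^{k_s+1})$. Convexity, Lemma 4.1(a), and Lemma 2.2(b) now give

$$(w^s)^\top(y^t-y^s)\le f_{\lambda^s}(y^t)-f_{\lambda^s}(y^s)\le-\frac{\gamma}{2\mu}|\theta_{\mathcal B}(x^{k_s})|\le-\frac\gamma2\psi_{\mathcal B}(x^{k_s})=-\sigma Lr_s^2.\tag{10}$$

*Comparison of two faces.* Define

$$e_s^2:=\sum_{i\notin I_s}(x_i^*-y_i^s)^2,\qquad \xi_{st}:=\frac{e_s+r_t}{\sigma r_s}.$$

Suppose that $r_s<W$. Since $\|y^t-y^s\|\le r_s$, no coordinate lies at opposite bounds in $y^s$ and $y^t$. Only the coordinates in $I_t\setminus I_s$ therefore contribute to the left side of (10). On these coordinates, $y^t-y^s$ has norm at most $e_s+r_t$. The Cauchy–Schwarz inequality gives

$$\|w^s_{I_t}\|\ge Lr_s/\xi_{st}.$$

Set $g^t:=\nabla f_{\lambda^t}(x^*)$ and $\varepsilon_t:=Lr_t$. Then $\|g^t-w^t\|\le\varepsilon_t$, so (5) holds whenever $r_s<W$. All the vectors $g^t$ lie in the affine hull of $\nabla f_1(x^*),\dots,\nabla f_m(x^*)$, which has dimension at most $d$. It remains to select a subsequence on which the numbers $\xi_{st}$ are small.

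*Discarding the large radii.* Lemmas 2.2(b) and 4.1(c) give $r_t^2\le8\kappa^2\min\{D^2,|\theta_{\mathcal B}(x^0)|\}$ for $t\ge2$. Hence at most

$$2+2\gamma^{-1}(\log(3\kappa)+\Lambda)$$

indices satisfy $r_t\ge W$. Discard them.

*Discarding the radii close to a slack of $x^*$.* List, with multiplicity, the positive finite numbers among $x_i^*-\ell_i$ and $u_i-x_i^*$. The list has at most $2n$ entries. Put

$$R:=\frac{16}\sigma\quad\text{if }d\le1,\qquad R:=\frac{16}\sigma\sqrt{\frac{2n}\gamma}\quad\text{if }d\ge2.$$

Discard every $t$ with $r_t\in[\beta,R\beta]$ for some entry $\beta$. This removes at most $2n(1+2\gamma^{-1}\log R)$ indices.

The nonzero terms of $e_t^2$ are squares of different entries $\beta\le r_t$. For a remaining index $t$, each of these entries satisfies $R\beta<r_t$. Thus, by (9),

$$\sum_{t\text{ remaining}}\frac{e_t^2}{r_t^2}\le\sum_\beta\ \sum_{t:\,r_t>R\beta}\frac{\beta^2}{r_t^2}\le\frac{2n}{\gamma R^2}.$$

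If $d\ge2$, this sum is at most $\sigma^2/256$. If $d\le1$, at most $2n/\gamma$ of its terms exceed $\sigma^2/256$, and we discard those indices too.

*Counting the remaining indices.* Let $q:=\lceil\gamma^{-1}\log(512/\sigma^2)\rceil$. Keep the first remaining index and every $q$-th one after it. For each kept index $t$, (9) gives

$$\sum_{s<t,\ s\text{ kept}}\frac{r_t^2}{r_s^2}\le\frac{\sigma^2}{256}.$$

Also, $\xi_{st}^2\le2(e_s^2+r_t^2)/(\sigma^2r_s^2)$. The kept indices therefore satisfy the hypotheses of Lemma 4.2(a) if $d\ge2$, and those of Lemma 4.2(b) if $d\le1$. In both cases there are at most $3\Phi(n,d)$ of them. Altogether,

$$T\le2+\frac2\gamma\big(\log(3\kappa)+\Lambda\big)+2n\Big(1+\frac2\gamma\log R\Big)+\frac{2n}\gamma+3q\,\Phi(n,d).$$

Finally, $\gamma\le1/2$, $\kappa\le1/\gamma$, and $1/\sigma\le16/\gamma^2$. The term $n\log n$ occurs only when $d\ge2$, and then $n\log n\le n^2\le2\Phi(n,d)$. This proves (8). □

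Finite identification follows, together with a choice of thresholds that requires no knowledge of $\mu$ or $L$.

**Corollary 4.4.** *Suppose that Assumption 2.1 holds, and that either*

*(i) $\nu_k\le\gamma/2$ for all $k$; or*

*(ii) $\nu_k=1/(2+t_k)$, where $t_k$ is the number of face-abandoning iterations before iteration $k$.*

*Then $|\mathbb K|$ satisfies (8), with a possibly larger absolute constant, and the iterates eventually remain on one face. For MAMBO with a constant $\nu\le\gamma/2$ or with rule (ii), the closure of this face contains the Pareto optimal limit.*

*Proof.* In case (i), $\mathbb K=\mathbb K_0$. In case (ii), at most $\lceil2/\gamma\rceil$ elements of $\mathbb K$ lie outside $\mathbb K_0$. The face then changes finitely often, by the second comment in Section 3. Under rule (ii) the threshold is eventually constant, so [8, Theorem 4.6] applies to the tail of the run. □

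## 5 Lower bounds

The results of this section hold for arbitrary thresholds $\nu_k$.

### 5.1 Sharpness of the upper bound

The following lemma turns a suitable sequence of points into a run that never executes Step 4.

**Lemma 5.1.** *For every $\varepsilon\in(0,1-2c_1]$ there is $\eta\in(0,\frac13]$, depending only on $\varepsilon$, with the following property. Let $x^0,\dots,x^N\in\mathcal B$ and $\bar x,a_1,\dots,a_m\in\mathbb R^n$, with $0\in\operatorname{conv}\{a_1,\dots,a_m\}$. Put $\delta^k:=x^{k+1}-x^k$, and suppose that for every $k<N$:*

*(i) $x^k\ne\bar x$ and $\|x^{k+1}-\bar x\|\le\eta\|x^k-\bar x\|$;*

*(ii) $a_j^\top\delta^k\le0$ for all $j$;*

*(iii) $\max_ja_j^\top v\ge(\delta^k)^\top v$ for all $v\in\overline{\mathcal F}(x^k)-x^k$.*

*Then there are $C^\infty$ objectives, with all Hessian eigenvalues in $[1-\varepsilon,1+\varepsilon]$, for which Algorithm 1 started at $x^0$ generates $x^1,\dots,x^N$ by face-abandoning iterations with $\theta_{\overline{\mathcal F}}(x^k)=0$.*

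*Proof.* Let $\chi$ be a smooth radial function with a fixed profile, equal to $1$ near the origin and supported in the open ball of radius $1/2$. Put $\rho_k:=\|x^k-\bar x\|$ and

$$f(x):=\tfrac12\|x-\bar x\|^2-\sum_{k<N}\chi\Big(\frac{x-x^k}{\rho_k}\Big)(x^{k+1}-\bar x)^\top(x-x^k).$$

The $k$-th term is supported in the shell $\rho_k/2<\|x-\bar x\|<3\rho_k/2$, and these shells are disjoint. Its Hessian has norm at most an absolute constant times $\rho_{k+1}/\rho_k\le\eta$. For small $\eta$, the objectives $f_j(x):=f(x)+a_j^\top x$ therefore have the required Hessians.

Since $\nabla f(x^k)=-\delta^k$,

$$\mathcal D(x^k,v)=-(\delta^k)^\top v+\max_ja_j^\top v\ge-(\delta^k)^\top v.$$

By (ii), equality holds at $v=\delta^k$. Hence $v_{\mathcal B}(x^k)=\delta^k\ne0$. By (iii), $\theta_{\overline{\mathcal F}}(x^k)=0$, so Step 3 is executed. The unit step is accepted because

$$f_j(x^{k+1})-f_j(x^k)\le-\tfrac{1-\varepsilon}2\|\delta^k\|^2\le c_1\mathcal D(x^k,\delta^k).\qquad\square$$

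**Theorem 5.2.** *Let $\varepsilon\in(0,1-2c_1]$. In each case below there are a starting point and $m$ objectives of class $C^\infty$, with Hessian eigenvalues in $[1-\varepsilon,1+\varepsilon]$, such that the first $N$ iterations of Algorithm 1 belong to $\mathbb K_0$.*

*(a) $m\ge1$, $\mathcal B=[0,1]^n$, and $N=n$.*

*(b) $1\le m-1\le n/2$, $\mathcal B=[0,1]^n$, and $N=\lfloor n/(m-1)\rfloor^{m-1}-1$.*

*(c) $m\ge2$, $1\le N\le2^{n-1}-1$, and $\mathcal B$ is a suitable box, with $\Lambda\le C_\varepsilon N$ for a constant $C_\varepsilon$ depending only on $\varepsilon$.*

*Proof.* We verify the hypotheses of Lemma 5.1.

(a) Take $x^k=(\eta,\eta^2,\dots,\eta^k,0,\dots,0)$, $\bar x=x^n$, and $a_j=0$. The step $\delta^k$ is orthogonal to the face of $x^k$, and (i)–(iii) follow.

(b) Put $d=m-1$, $b=\lfloor n/d\rfloor$, $R=\sqrt d/\eta$, and $\bar x=0$. Label $db$ of the variables as $x_{i,q}$, with $1\le i\le d$ and $0\le q<b$. Define the gains $G_{i,q}:=R^{qb^{i-1}}\ge1$ and the linear forms

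$$A_1x:=\sum_q\frac{x_{1,q}}{G_{1,q}},\qquad A_ix:=\sum_q\frac{x_{i,q}}{G_{i,q}}-\sum_qx_{i-1,q}\quad(2\le i\le d).$$

For $0\le k\le N$, write $N-k=\sum_iq_ib^{i-1}$ in base $b$. Set

$$x^k_{i,q_i}:=R^{-N-1}\prod_{j\le i}G_{j,q_j}\quad(1\le i\le d),$$

and let all other coordinates vanish. The largest coordinate is $x^k_{d,q_d}=R^{-k-1}<1$. Thus $R^{-k-1}\le\|x^k\|\le\sqrt d\,R^{-k-1}$, which gives (i).

For $M>0$, take $a_j=MA_j^\top$ for $j<m$ and $a_m=-\sum_{j<m}a_j$. Every $x^k$ satisfies $A_1x^k=R^{-N-1}$ and $A_ix^k=0$ for $i\ge2$. This gives (ii).

On the $d$ free coordinates of $x^k$, the matrix with rows $A_1,\dots,A_d$ is triangular and invertible. For a nonzero direction $v$ parallel to that face, the numbers $a_j^\top v$ sum to zero and do not all vanish. By compactness, $\max_ja_j^\top v\ge cM\|v\|$ for some $c>0$ independent of $M$, $k$, and $v$. Hence (iii) holds for large $M$.

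(c) Put $R=2/\eta$, $\tau=R^{-N-1}/N$, $\mathcal B=[0,1]\times[0,\tau]^{n-1}$, and $\bar x=0$. Let $x_1^k=R^{-k-1}$, and let $x_2^k/\tau,\dots,x_n^k/\tau$ be the binary digits of $k$, least significant first. Then $R^{-k-1}\le\|x^k\|\le\sqrt2R^{-k-1}$, which gives (i). Take $a_j=0$ for $j\ne2$ and

$$a_2^\top x=-x_1-\tau^{-1}\sum_{i=2}^n2^{i-2}x_i.$$

The values $a_2^\top x^k=-R^{-k-1}-k$ decrease with $k$, which gives (ii). Only the first coordinate of $x^k$ is free, and $\delta_1^k\in(-1,0)$. Thus $\max\{0,-v_1\}\ge\delta_1^kv_1$, which is (iii). Finally, $|\theta_{\mathcal B}(x^0)|\le1$, so $\Lambda\le\log(1/\tau)\le C_\varepsilon N$. □

Part (c) shows that the term $\Lambda$ cannot be dropped from (8) when $m\ge2$. Parts (a) and (b), together with Corollary 4.4, give the exact order on the cube.

**Corollary 5.3.** *Fix $m$, constants $0<\mu<1<L$, the line-search parameters, a threshold rule as in Corollary 4.4, and any rule for Step 4. Over all problems on $[0,1]^n$ satisfying Assumption 2.1 and all starting points, the largest number of face-abandoning iterations is*

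$$\Theta\big(n^{\max\{1,m-1\}}\big).$$

### 5.2 Squared distances

Exponential behavior for many objectives does not require the nonquadratic terms of Lemma 5.1. The next construction uses the reflection technique of [2, 14] and, as in [1], widely separated scales.

We need Hoffman's bound [13] in the following form. For each matrix $A$ there is a constant $H$ such that, if $\{\xi'\ge0:A\xi'=b\}$ is nonempty, every $\xi\ge0$ lies within $H\|A\xi-b\|$ of it.

**Theorem 5.4.** *Let $m\ge3$ and $n=2m-3$. There are $p^1,\dots,p^m\in\mathbb R^n$ and $x^0\in\mathcal B=[0,1]^n$ with the following property. For the objectives $\frac14\|x-p^j\|^2$, every run of Algorithm 1 from $x^0$ that stops at or converges to a Pareto optimal point has at least $2^{m-3}$ face-abandoning iterations. In particular, this holds for every run of MAMBO from $x^0$.*

*Proof.* *A polytope.* Put $l=m-2$, $N=2^l-1$, $\rho_i=4^{1-2^i}$, and $V_k=(4^{-k},4^k)$. For $t\in\mathbb R^l$, define

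$$z_i(t):=1-\sum_{j\le i}\rho_jt_j,\qquad h_i(t):=1+\sum_{j\le i}t_j.$$

Let $P$ consist of the nonnegative vectors $\xi=(z,\zeta)$, with $\zeta=(t,s)\in\mathbb R^{2l}$, such that

$$z=z_l(t),\qquad t_i+s_i=z_{i-1}(t)/\rho_i-h_{i-1}(t)\quad(1\le i\le l).$$

Write these $l+1$ equations as $A\xi=A_zz+A_\zeta\zeta=b$. Also write $h_l(t)=1+q^\top\zeta$, where $q\ge0$.

We claim that the constraints on $(t_j,s_j)_{j\le i}$ allow $(z_i,h_i)$ to range exactly over $Q_i:=\operatorname{conv}\{V_0,\dots,V_{2^i-1}\}$. This is clear for $i=0$. The linear map

$$T_i(z,h):=(\rho_ih,\,z/\rho_i)=(z,h)+(z/\rho_i-h)(-\rho_i,1)$$

sends $V_k$ to $V_{2^i-1-k}$, and $z/\rho_i-h\ge0$ on $Q_{i-1}$. By induction, the range of $(z_i,h_i)$ is the union of the segments $[V,T_iV]$ with $V\in Q_{i-1}$. This range is convex, being an affine image of a polyhedron, so it equals $Q_i$. It also follows that $P$ is bounded and that $z$ ranges over $[4^{-N},1]$ on $P$.

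For $J\subset\{1,\dots,2l\}$, let $P_J$ be the set of points of $P$ with $\zeta$ supported in $J$. Define the closed cone

$$C_J:=\{A_\zeta^\top\pi+\beta:\ \pi\in\mathbb R^{l+1},\ \beta\ge0,\ \beta_J=0\}.$$

If $q=A_\zeta^\top\pi+\beta\in C_J$, then $h_l\ge1+\pi^\top(b-A_zz)$ on $P$, with equality on $P_J$. The image of $P_J$ thus lies on a line that stays below $Q_l$. Since the points $V_k$ lie on the graph of the strictly convex function $1/z$, this image is contained in one segment $[V_k,V_{k+1}]$. We have shown:

$$q\in C_J\ \Longrightarrow\ \text{any two values of }z\text{ on }P_J\text{ differ by a factor of at most }4.\tag{11}$$

*The objectives.* For $x=(z,y)\in\mathcal B$, put $\xi(x)=(z,y/\tau)$ and $f(x)=\frac14\|x\|^2+q^\top y\ge0$. Define

$$f_j(x):=f(x)+M(A\xi(x)-b)_j\quad(j<m),\qquad f_m(x):=f(x)-M\sum_{j<m}(A\xi(x)-b)_j.$$

Up to additive constants, these objectives have the stated form, and their average is $f$. Let $\xi(x^0)$ be the point of $P$ with $t=0$. We take $\tau>0$ small and $M$ large. The constants in $O(\cdot)$ below depend only on $l$.

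For $x\in\mathcal L(x^0)$, we have $\|A\xi(x)-b\|=O(1/M)$. Let $J$ be the support of $y$. There are finitely many cones generated by columns of $A$, and they are closed. Hence $P_J\ne\emptyset$ once $M$ is large. By Hoffman's bound, we may arrange that

$$\operatorname{dist}(\xi(x),P_J)\le4^{-N}/10\quad\text{for all }x\in\mathcal L(x^0).\tag{12}$$

In particular, every iterate has $\|y\|=O(\tau)$ and $z\ge0.9\cdot4^{-N}$.

*One face-abandoning iteration.* Consider such an iteration from $x=(z,y)$ to $x^+=(z^+,y^+)$. The gradients are $\frac12$-Lipschitz, so the unit step is accepted and $x^+=x+v$ with $v=v_{\mathcal B}(x)$. Lemma 2.2(a) gives $\nabla f(x)^\top v\le-\|v\|^2$. Hence

$$(z^+-z)^2+\tfrac z2(z^+-z)\le O(\tau).$$

If $z^+<z/3$, the left side would exceed $z^2/9$. For small $\tau$, we therefore have $z^+\ge z/3$.

Let $J$ be the support of $y^+$. No upper bound on $y^+$ is active, so (2) gives $q+y^+-y/2\in C_J$. Thus $\operatorname{dist}(q,C_J)=O(\tau)$. As there are finitely many closed cones $C_J$, this implies $q\in C_J$ for small $\tau$.

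Until the next face-abandoning step is taken, the $y$-part of every iterate is supported in $J$. By (11) and (12), the first coordinate of these iterates is at least $(0.9/1.1)z^+/4\ge z/16$.

*Conclusion.* Suppose that $\mathbb K$ is finite. Before the first face-abandoning step, the bound $z=1$ remains active. The Pareto optimal limit $x^*=(z^*,y^*)$ therefore satisfies $z^*\ge16^{-|\mathbb K|}$.

Apply Hoffman's bound to a point of $P$ with $z=4^{-N}$. For large $M$ and small $\tau$, it yields $x'=(z',y')\in\mathcal B$ with $A\xi(x')=A\xi(x^*)$, $z'\le1.1\cdot4^{-N}$, and $\|y'\|=O(\tau)$. All the differences $f_j(x')-f_j(x^*)$ equal $f(x')-f(x^*)$, so Pareto optimality gives $f(x^*)\le f(x')$. Hence $z^*\le2\cdot4^{-N}$ for small $\tau$. It follows that $2|\mathbb K|\ge N-\frac12$, and so $|\mathbb K|\ge2^{l-1}$. □

## 6 Linear equality constraints

In the worst case, an additional objective costs the same as a linear equality constraint. Consider the feasible set $\{x\in\mathcal B:Ex=e\}$, where $E$ has $p$ rows. In Algorithm 1 and in the definitions of $\theta$, $\psi$, and $\mathcal L$, intersect the box and its faces with $\{x:Ex=e\}$.

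**Theorem 6.1.** *Put $d=m-1+p$. Under Assumption 2.1, the bound (8) holds with $\Phi(n,d)$ in place of $\Phi(n,m-1)$. It also holds for $|\mathbb K|$ under either threshold rule of Corollary 4.4. If $1\le d\le n/2$, the conclusion of Theorem 5.2 holds with $\mathcal B=[0,1]^n$, suitable $E$ and $e$, and $N=\lfloor n/d\rfloor^d-1$.*

*Proof.* Lemmas 2.2 and 4.1 use only that the feasible set is closed, convex, and contained in $\mathcal B$. In the proof of Theorem 4.3, the optimality conditions now give $\pi^t$ such that $w^t:=\nabla f_{\lambda^t}(y^t)+E^\top\pi^t$ vanishes on $I_t$. Inequality (10) is unchanged because $E(y^t-y^s)=0$. The vectors $g^t:=\nabla f_{\lambda^t}(x^*)+E^\top\pi^t$ lie in an affine space of dimension at most $d$, and $\|g^t-w^t\|\le Lr_t$. The rest of the argument is identical.

For the lower bound, use the points and the $d$ linear forms from the proof of Theorem 5.2(b). Define $a_1,\dots,a_m$ from the first $m-1$ forms, and let the last $p$ forms be the rows of $E$, with $e=Ex^0$. A nonzero feasible direction in the face of $x^k$ cannot annihilate all of the first $m-1$ forms. Condition (iii) therefore holds for feasible directions when $M$ is large, and the proof of Lemma 5.1 applies. □

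In particular, the linear bound also covers scalar problems with one equality constraint.

## 7 Final remarks

For strongly convex objectives with Lipschitz gradients on a cube, a sufficiently strict face test makes nondegeneracy unnecessary. With the number of objectives and the curvature bounds fixed, the worst-case number of abandoned faces is linear in $n$ for one or two objectives. Each further objective multiplies it by a factor of order $n$.

Three limitations should be kept in mind. First, the threshold $\gamma/2$ is much smaller than the value $\nu=0.1$ used in the experiments of [8]. For such a fixed value we bound only $|\mathbb K_0|$, and rule (ii) of Corollary 4.4 is our way of controlling all of $\mathbb K$. Second, we do not know whether the factor $\kappa\log(2\kappa)$ is optimal. Third, the lower bounds concern exact identification and use data of very different magnitudes. By Lemma 4.1(b), only $O(\kappa\log(1/\varepsilon))$ face-abandoning iterations can occur before $\psi_{\mathcal B}$ falls to a fraction $\varepsilon$ of its initial value.

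It remains open whether a different, efficiently computable face-abandoning step admits a bound polynomial in $n$, $m$, and $\kappa$ together.

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM J. Appl. Algebra Geom.*, 2(1):140–178, 2018.

[2] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.*, 26(2):193–205, 2001.

[3] E. G. Birgin and J. M. Martínez. Large-scale active-set box-constrained optimization method with spectral projected gradients. *Comput. Optim. Appl.*, 23(1):101–125, 2002.

[4] A. Deshpande, L. Rademacher, S. Vempala, and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory Comput.*, 2:225–247, 2006.

[5] M. Díaz, P. Izquierdo Lehmann, H. Lu, and J. Yang. Active set identification and rapid convergence for degenerate primal-dual problems. arXiv:2602.10436, 2026.

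[6] Y. Disser and N. Mosis. An unconditional lower bound for the active-set method on the hypercube. arXiv:2502.18019, 2025.

[7] Z. Dostál. Box constrained quadratic programming with proportioning and projections. *SIAM J. Optim.*, 7(3):871–887, 1997.

[8] N. Fazzio, L. F. Prudente, and M. L. Schuverdt. An active-set method for box-constrained multiobjective optimization. Preprint, December 2025.

[9] A. Friedlander and J. M. Martínez. On the maximization of a concave quadratic function with box constraints. *SIAM J. Optim.*, 4(1):177–192, 1994.

[10] S. Fujishige, T. Kitahara, and L. A. Végh. An update-and-stabilize framework for the minimum-norm-point problem. arXiv:2211.02560, 2022.

[11] L. M. Graña Drummond and A. N. Iusem. A projected gradient method for vector optimization problems. *Comput. Optim. Appl.*, 28(1):5–29, 2004.

[12] W. W. Hager and H. Zhang. A new active set algorithm for box constrained optimization. *SIAM J. Optim.*, 17(2):526–557, 2006.

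[13] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49(4):263–265, 1952.

[14] V. Kaibel and K. Pashkovich. Constructing extended formulations from reflection relations. In *Integer Programming and Combinatorial Optimization*, pages 287–300. Springer, 2011.

[15] J. Nutini, M. Schmidt, and W. Hare. "Active-set complexity" of proximal gradient: How long does it take to find the sparsity pattern? *Optim. Lett.*, 13:645–655, 2019.

[16] B. T. Polyak. The conjugate gradient method in extremal problems. *USSR Comput. Math. Math. Phys.*, 9(4):94–112, 1969.

[17] H. Tanabe, E. H. Fukuda, and N. Yamashita. New merit functions for multiobjective optimization and their properties. *Optimization*, 73(13):3821–3858, 2024.

[18] É. Tardos. A strongly polynomial minimum cost circulation algorithm. *Combinatorica*, 5(3):247–255, 1985.
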